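# Feature encodings, rotational invariance, and a staircase learning curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from $n$ independent discrete features, of which only a few are relevant. We ask whether it matters to a rotationally invariant algorithm which numbers are used to encode the values of a feature. It does, and we determine how. For every finite encoding by real numbers or vectors, we find the limiting error of the best rotationally invariant algorithm given $\alpha n/\log_2 n$ examples. As a function of $\alpha$, this error is a *staircase*. On each step, the algorithm does as well as a predictor that knows the target but sees the relevant features only through a certain partition of their values. The partitions and the positions of the steps are given by a formula that balances entropy against dimension over the rationals. For instance, the encodings $\{0,1,2\}$, $\{0,1,\sqrt2\}$ and $\{0,1,\pi\}$ of one problem can give three different learning curves.

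## 1. Introduction

Suppose that a label depends on a few out of very many features. Ng (2004) showed that $L_1$ regularized logistic regression can learn sparse linear targets from $O(\log n)$ examples, while every rotationally invariant algorithm needs $\Omega(n)$ examples in the worst case. The second class includes $L_2$ regularized logistic regression, SVMs, and backpropagation from a spherically symmetric initialization.

The hard input distribution in that lower bound is chosen adversarially. Later work proved lower bounds for specific inputs, chiefly rows of a Hadamard matrix and Gaussian vectors (Warmuth & Vishwanathan, 2005; Warmuth et al., 2021; Li et al., 2021; Ghosh et al., 2026). These arguments use rotations that move the target while preserving the inputs. Independent discrete features have few such symmetries, and Warmuth et al. (2021) point out that their invariance argument does not cover even random signs.

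Discrete features also raise a question of their own. Someone must decide how to write their values as numbers. For a method that examines one feature at a time, this choice is largely a matter of convention. A rotationally invariant algorithm, however, sees only inner products, in which all the features have been added together. How much can be recovered from these sums may depend on the arithmetic of the encoding.

In this paper, we find this dependence exactly. We first compute the leading term of the entropy of the matrix of inner products, for every distribution on a finite set of real vectors. We then deduce the optimal learning curve for every target that depends on a fixed number of features. All rational encodings, including ordinal and one-hot encodings, turn out to be equivalent, and each has a single sharp threshold of order $n/\log n$. Other encodings can lower the threshold by an arbitrarily large factor, or split it into arbitrarily many thresholds. We know of no earlier work in which the arithmetic of the encoding enters the sample complexity of invariant learning.

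## 2. Preliminaries

Let $\mathcal A\subset\mathbb R^t$ be a finite set with at least two elements, and let $\nu$ be a distribution with support $\mathcal A$. An input is $x=(x_1,\dots,x_n)\sim\nu^n$, regarded as a vector in $\mathbb R^{tn}$. Scalar encodings have $t=1$. Larger $t$ covers one-hot encodings, and also blocks of correlated or differently scaled coordinates. The label $y\in\{0,1\}$ is drawn from an arbitrary conditional distribution $p(y\mid x_1,\dots,x_r)$.

We keep $\nu$, $r$ and $p$ fixed as $n\to\infty$, and implicit constants may depend on them. Logarithms and entropies are in base 2, and $\lambda=\log n$.

Following Ng (2004), an algorithm is **rotationally invariant** if the distribution of its prediction is unchanged when one rotation is applied to all training inputs and to the test input. Let $\varepsilon^*(m,n)$ be the smallest expected misclassification error of such an algorithm on $m$ independent examples. The algorithm may depend on $\nu$ and $p$, and its running time is unrestricted.

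We write $ab$ for the inner product of $a,b\in\mathbb R^t$. *Spans, subspaces and dimensions are over $\mathbb Q$*, except where $\mathbb F_2$ is specified. Let $\mathcal D=\mathcal A-\mathcal A$, and let $V$ be the span of $\mathcal D$. For a subspace $F\subseteq V$, let $FV\subseteq\mathbb R$ be the span of $\{ab:a\in F,\ b\in V\}$. Congruence modulo $F$ partitions $\mathcal A$. With $a\sim\nu$, define
$$h(F)=H(a\bmod F),\qquad d(F)=\dim FV.$$

Finally, $X$ denotes a $k\times n$ array with independent entries of law $\nu$. Its rows are inputs, and its columns $X_1,\dots,X_n$ are features. Its Gram matrix $G$ has entries $G_{ii'}=\sum_jX_{ij}X_{i'j}$.

## 3. The information in inner products

One way to describe $G$ is to give every entry of $X$ modulo $F$, and then give what remains unknown about each inner product. The first part takes $kn\,h(F)$ bits. After that, each of about $k^2/2$ inner products fluctuates on the scale $\sqrt n$ in $d(F)$ rationally independent directions. The second part therefore takes about $k^2\lambda\,d(F)/4$ bits. This suggests defining
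$$\Phi(\alpha)=\min_{F\subseteq V}\Big\{h(F)+\frac\alpha4\,d(F)\Big\}.\tag1$$

Only finitely many pairs $(h(F),d(F))$ occur, so $\Phi$ is concave and piecewise linear. We call $\alpha>0$ **regular** if it is not a breakpoint of $\Phi$. At a regular $\alpha$, all minimizers have the same $h$ and the same $d$. The usual argument for principal partitions of submodular functions (Fujishige, 2009) gives more.

**Proposition 3.1:** *Let $\alpha\le\alpha'$ be regular, with minimizers $F$ and $F'$. Then the partition of $\mathcal A$ modulo $F'$ refines the partition modulo $F$.*

**Proof.** The residue modulo $F\cap F'$ is equivalent to the pair of residues modulo $F$ and $F'$. Either member of this pair determines the residue modulo $F+F'$. Hence $h(F\cap F')+h(F+F')\le h(F)+h(F')$. The same inequality holds for $d$, because $(F+F')V=FV+F'V$ and $(F\cap F')V\subseteq FV\cap F'V$. Also $d(F\cap F')\le d(F')$.

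It follows that the objective of $F+F'$ at $\alpha$, plus that of $F\cap F'$ at $\alpha'$, is at most $\Phi(\alpha)+\Phi(\alpha')$. So $F\cap F'$ is a minimizer at $\alpha'$, and $h(F\cap F')=h(F')$. Thus $F\cap F'$ and $F'$ induce the same partition. $\square$

Each regular $\alpha$ therefore determines a partition $\mathcal P_\alpha$ of $\mathcal A$, which is constant between breakpoints. It has one cell when $\alpha$ is small. It separates all values when $\alpha$ is large, since $d(F)\ge1$ for $F\ne0$.

Our first theorem says that no description of $G$ is substantially shorter than the ones above.

**Theorem 3.2:** *If $k\lambda/n\to\alpha\in(0,\infty)$, then $H(G)=(\Phi(\alpha)+o(1))\,kn$.*

The proof is in Appendix A. The nearest analogues of (1) come from coin weighing and pooled data (Erdős & Rényi, 1963; Scarlett & Cevher, 2017; El Alaoui et al., 2019), where thresholds of order $n/\log n$ involve an optimization over mergers of symbols. In those problems an unknown vector is measured against known vectors. Here both vectors in every measurement are unknown, as in extensive-rank matrix factorization. For a noisy version of that problem with $k$ proportional to $n$, Barbier, Camilli, Ko and Okajima (2024) conjecture a factorization transition for discrete entries.

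## 4. Rotational invariance and the learning curve

The connection with learning is the following standard observation.

**Proposition 4.1:** *Suppose $m+1<tn$. Let $O$ consist of the training labels and the Gram matrix of the $m$ training inputs and the test input. Then $\varepsilon^*(m,n)$ is the Bayes error for predicting the test label from $O$.*

**Proof.** Every rule based on $O$ is rotationally invariant. Conversely, two lists of vectors with the same Gram matrix differ by an orthogonal map. The lists do not span $\mathbb R^{tn}$ over $\mathbb R$, so the map can be chosen to have determinant one. The law of an invariant prediction therefore depends only on $O$. $\square$

For regular $\alpha$, let $\varepsilon_\alpha$ be the Bayes error for predicting $y$ from the cells of $\mathcal P_\alpha$ that contain $x_1,\dots,x_r$.

**Theorem 4.2:** *If $m\lambda/n\to\alpha$ and $\alpha$ is regular, then*
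$$\varepsilon^*(m,n)\longrightarrow\varepsilon_\alpha.$$
*The limit is the same if only a fixed positive fraction of the $m$ training inputs are labeled.*

The proof is in Appendix B. Before the first breakpoint, no rotationally invariant algorithm asymptotically beats the best constant prediction. After the last, one such algorithm attains the Bayes error. In between, some distinctions among feature values are available and the others are invisible. The order in which the distinctions appear is set by the input distribution and its encoding, whatever the target.

**Remark.** The algorithm attaining the limit uses exact inner products and an exhaustive computation of a posterior. We make no claim that an efficient algorithm attains it. The lower bound applies to every rotationally invariant algorithm. The theorem does not describe the behavior at the breakpoints themselves.

## 5. Examples

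**Rational encodings.** If $\mathcal A\subset\mathbb Q^t$, then $d(F)=1$ for every $F\neq0$. There is one breakpoint, at $\alpha=4H(\nu)$. Ordinal, binary and one-hot encodings thus have the same limiting learning curve.

**Three encodings of one problem.** Let each feature equal $0$, $1$ or $v$ with probabilities $0.5$, $0.45$ and $0.05$. Let $y=1\{x_1\ge1\}$, a target of the form used in Ng's lower bound. Here $H(\nu)\approx1.2345$.

For $v=\sqrt2$, every nonzero $F$ has $d(F)=2$. For $v=\pi$, we have $d(V)=3$, and each one-dimensional $F$ has $d(F)=2$. The best of these is $F=\mathbb Q$, with $h(F)\approx0.2864$. Theorem 4.2 gives the following curves, with breakpoints rounded.

| Encoding | Limiting error with $\alpha n/\log_2n$ examples |
|---|---|
| $\{0,1,2\}$ | $0.5$ until $\alpha=4.94$, then $0$ |
| $\{0,1,\sqrt2\}$ | $0.5$ until $\alpha=2.47$, then $0$ |
| $\{0,1,\pi\}$ | $0.5$ until $\alpha=1.15$, then $0.45$ until $\alpha=1.90$, then $0$ |

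In all three cases, $L_1$ regularization reaches any fixed positive error with $O(\log n)$ examples (Ng, 2004).

**Generic encodings.** Let $\mathcal A$ consist of $q$ algebraically independent reals. In (1) it suffices to consider subspaces spanned by elements of $\mathcal D$. If such an $F$ induces $s$ cells, then $\dim(V/F)=s-1$, and so $d(F)=\binom q2-\binom s2$.

For uniform $\nu$, a partition into $s$ cells has entropy at least $\frac{s-1}{q}\log q$. It follows that there is one breakpoint, at
$$\alpha=\frac{8\log q}{q(q-1)}.$$
This is smaller than the threshold for rational encodings by the factor $\binom q2$.

Now take $\nu$ proportional to $(1,\eta,\dots,\eta^{q-1})$. The least entropy $H_s$ of a partition into $s\ge2$ cells is of order $\eta^{q-s+1}\log(1/\eta)$, and $H_1=0$. For small $\eta$, the numbers $4(H_{s+1}-H_s)/s$ increase with $s$. All $q-1$ of them are then breakpoints, and the *rarest* values become visible first.

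## Appendix A: Proof of Theorem 3.2

Throughout the appendices, $k=\Theta(n/\lambda)$. Write $D(k,n)=H(G)$. Since $G$ is a sum of $n$ i.i.d. terms, one for each column,
$$\Delta(k,n):=D(k,n)-D(k,n-1)=I(X_1;G).\tag2$$
Thus $0\le\Delta=O(k)$, and $\Delta$ is nonincreasing in $n$ by data processing (Kaimanovich & Vershik, 1983). Let $\Gamma$ be the additive group generated by the products $\beta\beta'$ with $\beta,\beta'\in\mathcal D$. It is free abelian of rank $d(V)$.

**The upper bound.** Fix $a_0\in\mathcal A$. The matrix $G$ is determined by the Gram matrix of $X-a_0$ and the row sums of $X$. The row sums have entropy $O(k\lambda)$.

Given $X\bmod F$, each entry of the shifted Gram matrix is a sum of $n$ independent terms, each confined to a known coset of $\Gamma\cap FV$. In a fixed basis of this group, each coordinate of the sum has variance $O(n)$, and hence entropy at most $\lambda/2+O(1)$. Therefore
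$$H(G,\ X\bmod F)\le kn\,h(F)+\tfrac14k^2\lambda\,d(F)+o(kn).\tag3$$

**Two lemmas.** A *hint* $\Pi$ is a finitely valued random variable jointly distributed with $X$. A hint $\Pi'$ *extends* $\Pi$ if it determines $\Pi$. The *cost* of the extension is $I(X;\Pi'\mid\Pi)$. Costs add, and independent randomness costs nothing.

Let $x\sim\nu^n$ be a new input, independent of $X$ and the hint. The vector $Xx\in\mathbb R^k$ lists its inner products with the old inputs. For $\beta\in\mathcal D$, write $\beta X_j=(\beta X_{ij})_{i\le k}$.

Let $\mathcal U$ be the family of subspaces of $\mathbb R^k$ spanned by vectors whose entries have the form $\beta\beta'$ with $\beta,\beta'\in\mathcal D$. Each has dimension $O(k)$, so $|\mathcal U|=2^{O(k^2)}$. For $U\in\mathcal U$, put
$$U_i=\{w_i:\ w\in U,\ w_1=\dots=w_{i-1}=0\}\subseteq VV.$$
Then $\dim U=\sum_i\dim U_i$.

The first lemma shows that the uncertainty remaining in $X$ can be confined to a subspace, each dimension of which contributes $\lambda/2$ bits to $Xx$.

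**Lemma A.1:** *Every hint $\Pi$ has an extension of cost $O(kn/\lambda^2)$ that determines some $U\in\mathcal U$ and all the vectors $\beta X_j$ modulo $U$, where*
$$\tfrac\lambda2\,\mathbb E\dim U\le H(Xx\mid x,\Pi)+O(k\sqrt\lambda).$$

The second bounds the entropy that $x$ contributes outside this subspace. It must be uniform in $U$, because $U$ will depend on $X$. We write $H_x$ for entropy over $x$ alone.

**Lemma A.2:** *With probability $1-o(1)$ over $X$, every $U\in\mathcal U$ satisfies*
$$H_x(Xx\bmod U)\ge\min_F\Psi_U(F)-o(n),\qquad \Psi_U(F)=n\,h(F)+\frac\lambda2\sum_i\dim\frac{FV+U_i}{U_i}.$$

The lemmas are proved in Appendices C and D. We use them in a cavity argument in the manner of Aizenman et al. (2003), adding both rows and columns as in Barbier, Ko and Rahman (2024).

**Adding a row.** We claim that if $k\lambda/n\to\alpha$ and $s=\Theta(k)$, then
$$D(k+1,n)-D(k,n)+\frac nk\,\Delta(k,n-s)\ge2n\,\Phi(\alpha)-o(n).\tag4$$

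Start with the hint consisting of $G$ and the row sums of $X$. Apply Lemma A.1 repeatedly, $\lceil\sqrt\lambda\rceil$ times. The quantity $H(Xx\mid x,\Pi)$ starts at $O(n)$ and never increases, so some application lowers it by only $o(n)$. Let $\Pi$ and $U$ be the output of that application. Then
$$H(Xx\mid x,\Pi)\ge\tfrac\lambda2\,\mathbb E\dim U-o(n),\qquad I(X;\Pi\mid G)=O(kn/\lambda^{3/2})=o(sk).$$

The vector $Xx-\sum_j(x_j-a_0)X_j$ is determined by the row sums. Hence $(x,\Pi)$ determines $Xx\bmod U$. Let $F'$ minimize $\Psi_U$. By Lemma A.2,
$$\begin{aligned}D(k+1,n)-D(k,n)&\ge H(Xx\mid\Pi)\\&\ge H(Xx\bmod U\mid X,\Pi)+H(Xx\mid x,\Pi)\\&\ge\mathbb E\Big[n\,h(F')+\frac\lambda2\sum_i\dim(F'V+U_i)\Big]-o(n).\end{aligned}\tag5$$

Next let $F_i=\{v\in V:vV\subseteq U_i\}$. Suppose two values of a column are both consistent with $\Pi$ and agree in the first $i-1$ rows. Their difference $v$ has $\beta v\in U$ for every $\beta\in\mathcal D$, so $v_i\in F_i$. Thus $\Pi$ and the earlier rows determine $X_{ij}\bmod F_i$.

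Let $X_S$ be the first $s$ columns. Encoding each entry according to $\nu$ conditioned on its known residue gives
$$H(X_S\mid\Pi)\le\mathbb E\sum_{i}\sum_{j\le s}\log\frac{\nu(X_{ij}+F_i)}{\nu(X_{ij})}\le s\,\mathbb E\sum_i\big(H(\nu)-h(F_i)\big)+O(k\sqrt s).$$
The last step allows $F_i$ to depend on $X$. Indeed, $\mathcal A$ has finitely many partitions, and for each of them the inner sum has variance $O(s)$. Since
$$s\,\Delta(k,n-s)\ge D(k,n)-D(k,n-s)=I(X_S;G)\ge I(X_S;\Pi)-o(sk),$$
we obtain
$$\Delta(k,n-s)\ge\mathbb E\sum_ih(F_i)-o(k).\tag6$$

Finally, $F'V+U_i$ contains both $F'V$ and $F_iV$, so its dimension is at least $(d(F')+d(F_i))/2$. By (5) and (6), the left side of (4) is at least
$$\frac nk\,\mathbb E\sum_i\Big[h(F')+\frac\alpha4d(F')+h(F_i)+\frac\alpha4d(F_i)\Big]-o(n).$$
Each summand is at least $2\Phi(\alpha)$, which proves (4).

**Summing the increments.** Fix $\epsilon>0$. Put $c=\lfloor n/k\rfloor$, which tends to infinity, and $B=\lceil k\sqrt c\rceil$. Let $n_i=ic+u$, where $u$ is uniform on $\{0,\dots,B-1\}$.

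For $\epsilon k\le i<k$, we have $i\log n_{i+1}/n_{i+1}\to\alpha$ uniformly. Apply (4) at $(i,n_{i+1})$ with $s=k$, and use $D(i,n_{i+1})-D(i,n_i)\ge c\,\Delta(i,n_{i+1})$. This gives
$$D(i+1,n_{i+1})-D(i,n_i)\ge2ic\,\Phi(\alpha)-c\big[\Delta(i,n_{i+1}-k)-\Delta(i,n_{i+1})\big]-o(n).$$
The average of the bracket over $u$ telescopes to $O(k^2/B)=o(k)$. Summing over $i$,
$$\mathbb E_u\,D(k,kc+u)\ge(1-\epsilon^2)\,kn\,\Phi(\alpha)-o(kn).$$
By (2), $D(k,kc+u)=D(k,n)+O(kB)$, and $kB=o(kn)$. Letting $\epsilon\to0$ and using (3) proves the theorem. $\square$

## Appendix B: Proof of Theorem 4.2

Let $k\lambda/n$ tend to a regular value with minimizer $F$. For a small fixed $\eta>0$, the subspace $F$ remains a minimizer when $n$ is replaced by any $n'$ within a factor $1\pm\eta$ of $n$. In this range, Theorem 3.2 gives
$$D(k,n')=kn'h(F)+\tfrac14k^2\lambda\,d(F)+o(kn).$$
Since $\Delta$ is monotone, $\Delta(k,n-i)=k\,h(F)+o(k)$ for each fixed $i$.

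Let $G^+$ consist of $G$ and the multiset of columns of $X\bmod F$. This too is a sum of $n$ i.i.d. terms in an abelian group, and its entropy lies between $H(G)$ and the bound (3). The same argument gives $I(X_1;G^+)=k\,h(F)+o(k)$. Hence $I(X_1;G^+\mid G)=o(k)$. As $H(X_1\bmod F\mid G^+)\le\log n$, it follows that $H(X_1\bmod F\mid G)=o(k)$.

Let $X_R$ be the $r$ relevant columns, and let $\bar X=X_R\bmod F$, with rows $\bar x^{(i)}$. We have $I(X_R;G)=D(k,n)-D(k,n-r)=H(\bar X)+o(k)$. Therefore
$$H(\bar X\mid G)=o(k),\qquad I(X_R;G\mid\bar X)=o(k).\tag7$$

**Lower bound.** Choose $\alpha'>\alpha$ before the next breakpoint. Draw $k=\lfloor\alpha'n/\lambda\rfloor$ examples, and regard number $m+1$ as the test example. The nonnegative numbers
$$H(y^{(i)}\mid\bar x^{(i)})-H(y^{(i)}\mid G,\bar X,y^{(1)},\dots,y^{(i-1)})$$
are nondecreasing in $i$, by exchangeability. Their sum is $I(y^{(1)},\dots,y^{(k)};G\mid\bar X)$, which is $o(k)$ by (7). Since $k-m=\Omega(k)$, term $m+1$ is $o(1)$. Thus the test example satisfies
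$$I(y;O\mid\bar x)=o(1).\tag8$$
By Pinsker's inequality, the Bayes error given $(O,\bar x)$ is $\varepsilon_\alpha+o(1)$. The error given $O$ is no smaller. All of this remains true if some training labels are removed from $O$.

**Upper bound.** Take $k=m+1$, and suppose $m'=\Omega(m)$ training inputs are labeled. Apply the chain rule to their labels and the test label, conditionally on $G$. By exchangeability the last term is the smallest, so
$$H(y\mid O)\le\frac{(m'+1)H(y\mid\bar x)+H(\bar X\mid G)}{m'+1}=H(y\mid\bar x)+o(1).$$
With (8), this gives $I(y;\bar x\mid O)=o(1)$. By Pinsker's inequality again, the Bayes errors given $O$ and given $(O,\bar x)$ differ by $o(1)$. Proposition 4.1, whose proof also covers unlabeled inputs, completes the proof. $\square$

## Appendix C: Proof of Lemma A.1

We reduce modulo 2, find a subspace over $\mathbb F_2$, pass to the corresponding sublattice, and repeat. Green et al. (2023) use a descent of this kind to bound the dimension of sets with small doubling. We need the exact factor $\lambda/2$, which comes from Lemma C.1 below.

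Identify $\Gamma^k$ with $\mathbb Z^K$, where $K=k\,d(V)$, using a fixed basis of $\Gamma$. Order $\mathcal A$ arbitrarily. Let $\mathcal J$ be the set of triples $\iota=(j,a,a')$ with $j\le n$ and $a<a'$, and put $v_\iota=(a-a')X_j$.

A hint *fixes* a full-rank lattice $\Lambda\subseteq\mathbb Z^K$ if it determines $\Lambda$ and every $v_\iota\bmod\Lambda$. Every hint fixes $\mathbb Z^K$. When $\Lambda$ is fixed, choose representatives $v_\iota^0$ as functions of the hint. Let $Y$ be the matrix whose columns are $v_\iota-v^0_\iota$, reduced into $\Lambda/2\Lambda\cong\mathbb F_2^K$.

Let $\mu_\tau$ be the law of the sum of Poisson$(\tau)$ many uniformly random unit vectors in $\mathbb F_2^{\mathcal J}$. Its coordinates are independent, and $\mu_\tau*\mu_{\tau'}=\mu_{\tau+\tau'}$. For an independent $z\sim\mu_\tau$, define
$$e_\tau(Y\mid\Pi)=H(Yz\mid z,\Pi).$$
Set $M=\lceil\sqrt\lambda\rceil$, $\ell=2^{8M}$, $J=\lfloor\lambda-8M-4\log\lambda\rfloor$ and $T=2^J$. Then $\ell=n^{o(1)}$ and $T\ell\le n/\lambda^4$.

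**Lemma C.1:** *If $\Pi$ fixes $\Lambda$, it has an extension $\Pi'$ of cost $O(kn/\lambda^4)$ with*
$$H(Xx\mid x,\Pi)\ge\tfrac J2\,e_\ell(Y\mid\Pi')-O(k\log\lambda).$$

**Proof.** Draw $z_1,\dots,z_T$ independently from $\mu_\ell$, and regard them as subsets of $\mathcal J$. Call $j$ *active* if these sets contain, counting multiplicity, exactly one triple $(j,a,a')$. For active $j$, choose a uniform sign $\sigma_j$ and put
$$x_j=\tfrac12(a+a')+\tfrac12\sigma_j(a-a').$$
Each $j$ is active with probability $o(1)$, independently of the others. We can therefore draw the inactive $x_j$ from a residual distribution so that $x\sim\nu^n$.

Let $\xi_b$ be the sum of $\sigma_jv_\iota$ over the triples of $z_b$ with $j$ active. Then $Xx=\xi_0+\frac12\sum_{b=1}^T\xi_b$, where $\xi_0$ does not depend on the signs. In this proof, entropies of the $\xi_b$ and their sums are conditional on $(\Pi,x,z_1,\dots,z_T)$. Note that $H(\xi_0)=O(k\lambda)$.

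Let $S_i$ be the list of the $T_i=T/2^i$ sums of consecutive groups of $2^i$ vectors among $\xi_1,\dots,\xi_T$. Thus $S_i$ is obtained by adding adjacent pairs in $S_{i-1}$. Let $S_i^-$ be obtained by subtracting them instead. We use three facts.

- Changing signs shows that $H(S_i^-\mid\xi_0)=H(S_i\mid\xi_0)$.
- The pair $(S_i,S_i^-)$ determines $S_{i-1}$.
- Each of $S_i$ and $S_i^-$ determines $S_i\bmod2\Lambda$, since their difference is twice a list known modulo $\Lambda$.

Submodularity of entropy now gives
$$2H(S_i\mid\xi_0)\ge H(S_{i-1}\mid\xi_0)+H(S_i\bmod2\Lambda\mid\xi_0).\tag9$$

Let $\Pi'$ consist of $\Pi$, the sets $z_2,\dots,z_T$, and the columns of $X$ named in these sets. Its cost is $O(T\ell k)$. Put $g=H(\xi_1\bmod2\Lambda\mid\Pi')$, which is at most $K$. Unless $z_1$ names a column twice, $\xi_1\bmod 2\Lambda$ and $Yz_1$ differ by a known vector. Hence $g\ge e_\ell(Y\mid\Pi')-O(k\ell^2/n)$.

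Apply the chain rule to the entries of $S_i\bmod2\Lambda$. For each entry, choose one summand $\xi_b$, and condition further on all columns named by the other $T-1$ sets. By symmetry this gives $H(S_i\bmod2\Lambda)\ge T_ig$. Consequently
$$H(S_i\bmod2\Lambda\mid\xi_0)/T_i\ge g-\min\{K,\ O(k\lambda/T_i)\}.$$
Divide (9) by $2T_i=T_{i-1}$ and sum over $i=1,\dots,J$. The result is $H(S_J\mid\xi_0)\ge Jg/2-O(k\log\lambda)$. The left side is at most the entropy in the statement. $\square$

For the next lemma we quote two results of Gowers et al. (2025). For random variables in $\mathbb F_2^K$, let
$$\operatorname{dist}(A,B)=H(A'+B')-\tfrac12H(A)-\tfrac12H(B),$$
where $A'$ and $B'$ are independent copies of $A$ and $B$.

- *Entropic Balog–Szemerédi–Gowers lemma* (their Lemma A.2). If $w=A+B$, the average over $w$ of $\operatorname{dist}((A\mid w),(B\mid w))$ is at most $3I(A;B)+2H(w)-H(A)-H(B)$.
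- *Entropic polynomial Freiman–Ruzsa theorem* (their Theorem 1.8). There is a subspace $N$ whose uniform distribution $u_N$ satisfies $\operatorname{dist}(A,u_N)\le11\operatorname{dist}(A,B)$.

We have $\operatorname{dist}(A,u_N)=H(A\bmod N)+\frac12(\dim N-H(A))$ and $H(A)\le H(A\bmod N)+\dim N$. So the second result bounds both $H(A\bmod N)$ and $\dim N-H(A)$ by $22\operatorname{dist}(A,B)$.

**Lemma C.2:** *Let $Y$ be determined by $(X,\Pi)$, with columns indexed by $\mathcal J$ and lying in an $\mathbb F_2$-space of dimension at most $K$ determined by $\Pi$. Put $e=e_{2^M\tau}(Y\mid\Pi)$, $\zeta=4MK/\sqrt n$ and $\kappa=e/M+\zeta$. Some extension $\Pi'$ of cost $O(Mk\sqrt n)$ determines an $\mathbb F_2$-subspace $N$ with*
$$\mathbb E\dim N\le e+67\kappa,\qquad e_\tau(Y\bmod N\mid\Pi')\le134\kappa.$$

**Proof.** We begin with the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). A *probe* draws one $z\sim\mu_{2^i\tau}$ for each $0\le i<M$ and reports the $M$ values $Yz$. Let $f(s)$ be the entropy of a new report, given its $z$'s, the hint $\Pi$, and $s$ earlier probes. The function $f$ is nonincreasing and lies in $[0,MK]$. Hence $f(s)-f(s+2)\le\zeta/2$ for some $s<\lceil\sqrt n\rceil$.

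Add $s$ probes to $\Pi$ to obtain $\Pi_1$. Given $\Pi_1$ and their $z$'s, three new reports have total correlation at most $\zeta$. (Total correlation is the sum of the entropies minus the joint entropy.) By data processing, the same holds for their components at any one scale $i$.

Put $b_i=e_{2^i\tau}(Y\mid\Pi_1)$, so that $b_M\le e$. Some $i<M$ has $b_{i+1}-b_i\le e/M$. Take the largest such $i$, which ensures $b_{i+1}\le e$, and write $b=b_i$.

Draw $z_1,z_2,z_3\sim\mu_{2^i\tau}$ independently. Put $A_l=Yz_l$ and $w=A_1+A_2$. Conditionally on $(\Pi_1,z_1,z_2,z_3)$, which we suppress,
$$H(A_l)=b,\qquad H(w)=H(A_1+A_3)\le b+e/M,\qquad H(A_1,A_2,A_3)\ge3b-\zeta.$$
In particular $b\le H(w)+\zeta\le e+\kappa$, and
$$H(A_1\mid w,A_3)=H(A_1,A_2,A_3)-H(w,A_3)\ge b-\kappa.$$

Apply the two quoted results to $A_1$ and $A_2$, for each value of $(\Pi_1,z_1,z_2)$. They give a subspace $N$, determined by $(\Pi_1,z_1,z_2,w)$, with
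$$\mathbb E\dim N\le b+66\kappa,\qquad H(A_1\bmod N\mid w)\le66\kappa.$$
The same subspace serves for $A_3$, because
$$\begin{aligned}b+\kappa\ge H(A_1+A_3\mid w)&\ge H\big((A_1+A_3)\bmod N\mid w\big)+H(A_1\mid w,A_3,A_1\bmod N)\\&\ge\big[H(A_3\bmod N\mid w)-66\kappa\big]+\big[b-67\kappa\big].\end{aligned}$$
Thus $H(A_3\bmod N\mid w)\le134\kappa$. Write $z_3=z+z'$ with independent $z\sim\mu_\tau$ and $z'\sim\mu_{(2^i-1)\tau}$. The hint $\Pi'=(\Pi_1,z_1,z_2,w,z',Yz')$ has the stated properties. $\square$

**Proof of Lemma A.1.** Let $h_0=H(Xx\mid x,\Pi)$, which is $O(k\lambda)$. Extending the hint cannot increase this entropy. We describe one round of the descent, starting from an extension that fixes $\Lambda$.

By Lemma C.1, we may extend the hint so that $e_\ell\le2h_0/\lambda+O(k/\sqrt\lambda)$. Now apply Lemma C.2 eight times, with $\tau=2^{7M},2^{6M},\dots,1$, passing to the quotient each time. Each application multiplies the entropy bound by $O(1/M)$, apart from a negligible term $O(\zeta)$. Together they give a subspace $N\subseteq\Lambda/2\Lambda$ with
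$$\mathbb E\dim N\le2h_0/\lambda+O(k/\sqrt\lambda),\qquad e_1(Y\bmod N\mid\Pi')=O(k/\lambda^4).\tag{10}$$

Under $\mu_1$, each unit vector has probability $\Omega(1/n)$. So the entropies of the columns of $Y\bmod N$, given $\Pi'$, sum to $O(kn/\lambda^4)$. Add this whole matrix to the hint. The hint now fixes the preimage of $N$ in $\Lambda$. This lattice contains $2\Lambda$ and has index $2^{K-\dim N}$ in $\Lambda$.

Starting from $\mathbb Z^K$, perform $Q=\lceil\lambda^2\rceil$ rounds, at total cost $O(kn/\lambda^2)$. Call the subspaces $N_1,\dots,N_Q$. The final lattice $\Lambda$ contains $2^Q\mathbb Z^K$, and the logarithm of its index is $\sum_i(K-\dim N_i)$.

Let $U\in\mathcal U$ be the span of those vectors of $\Lambda$ whose entries in $\Gamma$ all have the form $\beta\beta'$. Two values of $\beta X_j$ consistent with the hint differ by such a vector. So the hint determines $\beta X_j\bmod U$.

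Choose a basis of $U$ from these vectors, each of which has length $O(\sqrt K)$ in $\mathbb Z^K$. Complete it to a basis of $\mathbb Q^K$ with coordinate vectors multiplied by $2^Q$. All the chosen vectors lie in $\Lambda$, so Hadamard's determinant inequality gives
$$\sum_i(K-\dim N_i)\le O(K\log K)+Q\,(K-\dim U).$$
Hence $\dim U\le Q^{-1}\sum_i\dim N_i+O(k/\lambda)$. Taking expectations and using (10) proves the lemma. $\square$

## Appendix D: Proof of Lemma A.2

For a single $U$, a first moment calculation would suffice. To handle all of $\mathcal U$ we take a high moment. This requires an extension of the anti-concentration argument of Rao and Yehudayoff (2022) to several dimensions and arbitrary alphabets.

Fix $\delta>0$, and let $\epsilon>0$ be sufficiently small in terms of $\delta$. The *type* of a pair $(x,x')\in\mathcal A^n\times\mathcal A^n$ is the set $\mathcal T$ of symbol pairs that occur as $(x_j,x'_j)$ at least $\epsilon n$ times. For $q=(a,a')$, write $u(q)=a-a'$. Let $F_{\mathcal T}$ be the span of $\{u(q):q\in\mathcal T\}$.

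Let $b\in\mathcal D^n$ have independent entries. Each is $0$ with probability $1/2$, and is otherwise the difference of two independent draws from $\nu$. Constants in this appendix depend only on $\nu$, $\delta$ and $\epsilon$, and $n$ is large.

**Lemma D.1:** *Let $\pi$ be a distribution on pairs of type $\mathcal T$ whose first marginal is at most $\nu^n/\delta$. There is an event $\mathcal G$ with $\pi(\mathcal G)\ge1/2$ and the following property. For each subspace $U_0\subseteq VV$, with probability $1-2^{-\Omega(n)}$ over $b$,*
$$\pi\big(b\cdot(x-x')\in U_0\ \big|\ \mathcal G\big)\le(\lambda^2/\sqrt n)^{d_0},\qquad d_0=\dim\frac{F_{\mathcal T}V+U_0}{U_0}.$$

**Proof.** Order the coordinates uniformly at random. Let $p_j$ be the conditional law of the $j$th symbol pair, given the ordering and the earlier pairs. Call position $j$ *useful for $q$* if $p_j(q)\ge\epsilon/4$ and the first marginal of $p_j$ is at least $\nu/2$.

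Consider the first $n_0=\lfloor\gamma n\rfloor$ positions, where $\gamma$ is a small constant. Given the pairs before any such position, the expected divergence of the law of $x$ from $\nu^n$ is at most $\log(1/\delta)+2n_0\log|\mathcal A|$. Divergence from a product measure is superadditive over coordinates, and the next coordinate is uniform among those remaining. So the first marginal of $p_j$ has expected divergence $O(\gamma)$ from $\nu$. For small $\gamma$, the Pinsker and Markov inequalities show that, with probability at least $3/4$, the condition on this marginal fails at no more than $\epsilon n_0/4$ of these positions.

With probability $1-o(1)$, each $q\in\mathcal T$ occurs at least $3\epsilon n_0/4$ times among these positions. By Azuma's inequality, again with probability $1-o(1)$, at most $\epsilon n_0/4+o(n)$ of these occurrences have $p_j(q)<\epsilon/4$. Let $\mathcal G$ be the event that every $q\in\mathcal T$ has at least $\epsilon n_0/5$ useful positions. We may therefore fix an ordering with $\pi(\mathcal G)\ge1/2$.

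Assume $d_0\ge1$, as otherwise there is nothing to prove. Choose products $g_s=\beta_su(q_s)$, with $\beta_s\in\mathcal D$ and $q_s\in\mathcal T$, that form a basis of $F_{\mathcal T}V$ modulo $U_0$. Choose a linear map $\psi:VV\to\mathbb Q^{d_0}$ that vanishes on $U_0$ and sends the $g_s$ to the unit vectors.

Let $\theta\in\mathbb R^{d_0}$ have independent coordinates, each the difference of two independent uniform variables on $[0,1/|\mathcal A|]$. Put $\chi(v)=\theta\cdot\psi(v)$, and define
$$\varphi_j=\mathbb E_\pi\Big[1_{\mathcal G}\exp\Big(\mathrm i\sum_{l>j}\chi\big(b_l(x_l-x'_l)\big)\Big)\ \Big|\ \text{the first $j$ pairs}\Big].$$
The characteristic function of $\theta$ is nonnegative, so
$$\pi\big(\mathcal G,\ b\cdot(x-x')\in U_0\big)\le\mathbb E_\theta|\varphi_0|.\tag{11}$$
Outside an event of probability $O((\lambda/\sqrt n)^{d_0})$, some $s$ has $|\theta_s|\ge\lambda/\sqrt n$. Fix such $\theta$ and $s$.

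Consider a position $j$ that is useful for $q_s$. Call a symbol pair *likely* if its $p_j$-probability is at least $\min\{\epsilon/4,\ \min_a\nu(a)/(2|\mathcal A|)\}$. Then $q_s$ is likely, and every symbol is the first member of a likely pair. The likely pairs therefore contain a directed cycle, of some length $l\le|\mathcal A|$. The values $u(q)$ along this cycle sum to zero, so
$$\sum_{q\text{ in the cycle}}\chi\big(\beta_s(u(q_s)-u(q))\big)=l\,\theta_s.$$
As $|l\theta_s|\le1$, some term is at distance at least $|\theta_s|$ from $2\pi\mathbb Z$. Let $q'$ be the corresponding pair.

Now $\varphi_{j-1}=\sum_qp_j(q)Z_q$, where $Z_q=\exp(\mathrm i\chi(b_ju(q)))\,\varphi_j(q)$ and $\varphi_j(q)$ is the value of $\varphi_j$ when the $j$th pair is $q$. Assign $Z_q$ the argument $\chi(b_ju(q))+\arg\varphi_j(q)$, with $\arg0=0$. For at least one value $b_j\in\{0,\beta_s\}$, the angle between $Z_{q_s}$ and $Z_{q'}$ is at least $|\theta_s|/2$. Call one such value *favorable*. It depends only on the earlier pairs and on $b_{j+1},\dots,b_n$.

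Suppose $b_j$ is favorable, and let $q^*$ maximize $p_j(q)|Z_q|^2$. One of $Z_{q_s}$ and $Z_{q'}$ makes an angle of at least $|\theta_s|/4$ with $Z_{q^*}$. Its distance from $Z_{q^*}$ is then at least $|Z_{q^*}|\sin(|\theta_s|/4)$. Using
$$\sum_qp_j(q)|Z_q|^2-|\varphi_{j-1}|^2=\frac12\sum_{q,\tilde q}p_j(q)p_j(\tilde q)\,|Z_q-Z_{\tilde q}|^2,$$
we obtain, for a constant $c>0$,
$$|\varphi_{j-1}|^2\le(1-c\theta_s^2)\sum_qp_j(q)|\varphi_j(q)|^2.$$
At all other positions the same inequality holds without the first factor. Hence
$$|\varphi_0|^2\le\mathbb E_\pi\big[1_{\mathcal G}\,(1-c\theta_s^2)^{n_1}\big],$$
where $n_1$ counts the positions that are useful for $q_s$ and have favorable $b_j$.

Fix a pair in $\mathcal G$, and reveal $b_n,b_{n-1},\dots,b_1$ in that order. Each useful position is favorable with conditional probability bounded away from zero. So $n_1=\Omega(n)$, except with probability $2^{-\Omega(n)}$. By Markov's inequality, for all $b$ outside a set of probability $2^{-\Omega(n)}$, the exceptional triples $(\theta,x,x')$ have probability $2^{-\Omega(n)}$. For these $b$, the right side of (11) is $O((\lambda/\sqrt n)^{d_0})+2^{-\Omega(\lambda^2)}$. This proves the lemma. $\square$

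**Proof of Lemma A.2.** Call $x$ *typical* if $\prod_j\nu(x_j+F)\le2^{-n(h(F)-\epsilon)}$ for every $F$. This holds with probability $1-o(1)$.

Fix $U$ and $\mathcal T$. Write $F=F_{\mathcal T}$, $\Psi=\Psi_U(F)$ and $d_i=\dim((FV+U_i)/U_i)$. Let $\mathcal C$ be the set of pairs of type $\mathcal T$ with $x$ typical, and let $\omega=\nu^n\times\nu^n$. The members of a pair in $\mathcal C$ agree modulo $F$ outside at most $|\mathcal A|^2\epsilon n$ coordinates. Summing over the choices of these coordinates gives, for small $\epsilon$,
$$\omega(\mathcal C)\le2^{-n\,h(F)+\delta n/4}.\tag{12}$$

Let $R=\lceil n/\lambda^{3/2}\rceil$. Given $R$ pairs from $\mathcal C$, let $Z$ be the array whose rows are their differences $x-x'$. Call the tuple *spread* if
$$\Pr_b(Zb\in U_i^R)\le4k\,(\lambda^2/\sqrt n)^{d_iR}\qquad\text{for every }i\le k.$$
This property does not involve $X$.

The same bound then holds for every atom of $Z\tilde x\bmod U_i^R$, where $\tilde x\sim\nu^n$. To see this, use Fourier inversion in the finitely generated group containing the summands. Replace the characteristic function $\phi$ of each summand by $(1+|\phi|^2)/2\ge|\phi|$, which is the characteristic function of the corresponding summand of $Zb$.

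Say that a tuple *collides* if $X(x-x')\in U$ for all its pairs. For a vector in $U$, the first $i-1$ coordinates determine the $i$th modulo $U_i$. Revealing the rows of $X$ in order, a spread tuple therefore collides with probability at most
$$\prod_i4k\,(\lambda^2/\sqrt n)^{d_iR}=2^{-R\frac\lambda2\sum_id_i+o(nR)}.$$
With (12), this gives
$$\mathbb E_X\,\omega^R(\text{spread tuples that collide})\le2^{R(-\Psi+\delta n/4+o(n))}.\tag{13}$$

Now fix $X$, and partition $\mathcal A^n$ according to $Xx\bmod U$. Let $2^{-f(x)}$ be the $\nu^n$-probability of the cell containing $x$. Then $H_x(Xx\bmod U)=\mathbb E f(x)$. Define a probability distribution $P$ on pairs lying in a common cell by
$$P(x,x')=\omega(x,x')\,2^{f(x)}.$$
Its first marginal is $\nu^n$. Let $\mathcal B$ be the set of these pairs that lie in $\mathcal C$ and have $f(x)\le\Psi-\delta n$. Call $X$ *bad* for $(U,\mathcal T)$ if $P(\mathcal B)>\delta$.

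Suppose $X$ is bad. Apply Lemma D.1 to $\pi=P(\cdot\mid\mathcal B)$, and draw $R$ pairs independently from $\pi(\cdot\mid\mathcal G)$. Since $R\lambda=o(n)$,
$$\mathbb E\Pr_b(Zb\in U_i^R)\le(\lambda^2/\sqrt n)^{d_iR}+2^{-\Omega(n)}\le2(\lambda^2/\sqrt n)^{d_iR}.$$
By Markov's inequality and a union bound over $i$, the tuple is spread with probability at least $1/2$. It always collides. On $\mathcal B\cap\mathcal G$ we have $\omega\ge\frac\delta2\,2^{-\Psi+\delta n}\,\pi(\cdot\mid\mathcal G)$. Thus, for bad $X$,
$$\omega^R(\text{spread tuples that collide})\ge\tfrac12\big(\tfrac\delta2\,2^{-\Psi+\delta n}\big)^R.$$

Comparing with (13), $X$ is bad with probability at most $2^{-\delta nR/2}$. Since $nR/k^2\to\infty$, we may take a union bound over all $U\in\mathcal U$ and all types. So with probability $1-o(1)$, $X$ is bad for none of them.

For such $X$ and every $U$, we have $f(x)\ge\min_F\Psi_U(F)-\delta n$ outside a set of $x$ of probability at most $2^{|\mathcal A|^2}\delta+o(1)$. Also $f\ge0$ and $\min_F\Psi_U(F)\le nH(\nu)$. Taking expectations over $x$ and letting $\delta\to0$ proves the lemma. $\square$
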